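\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[T1]{fontenc}
\usepackage[a4paper,margin=2.3cm]{geometry}

\newcommand{\eq}[1]{(\ref{eq:#1})}
\renewcommand{\d}{\mathrm{d}}
\newcommand{\E}{{\mathbb E}}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Remark}{Remark}

\begin{document}

\title{A one-martingale proof of the Kella--Mandjes area formula}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
A spectrally positive L\'evy process with negative mean can be kept non-negative by reflection, or by adding a jump of size $x>0$ each time it reaches zero. Kella and Mandjes found the Laplace-Stieltjes transform of the integral, over one cycle, of an arbitrary non-negative Borel function of the gap between the two resulting processes. We give a short proof of their formula under the same assumptions. Its two sides are the initial value and the expected final value of one explicit bounded martingale. The proof consists of an application of It\^o's formula and a routine approximation. It needs no time change, no first-passage identity and no theory of subordinators.
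\end{abstract}

\bigskip
\noindent {\bf AMS Subject Classification (MSC2020):} Primary 60G51; Secondary 60G44, 60K25.

\section{Introduction}

Think of a server that is never left idle: as soon as its buffer runs dry, it is handed a batch of $x>0$ units of low-priority work. With compound Poisson input this is an M/G/1 queue with vacations, and the model is equally natural when the net input is any L\'evy process $X$ without negative jumps \cite{kw91,kw92}. Write $W^x$ for the total content of the buffer, and $W$ for the content it would have without the batches, which is $X$ reflected at zero. The low-priority work present at time $t$ is $W^x_t-W_t$. If holding $y$ units of it costs $h(y)$ per unit time, and the first batch is finished at time $T_x$, then that batch costs
\begin{equation}\label{eq:A}
A_x:=\int_0^{T_x}h(W^x_t-W_t)\,\d t .
\end{equation}

Areas under the workload itself are difficult objects; see \cite{GJM} for results on their moments. For \eq{A}, however, Kella and Mandjes \cite[Theorem~1]{KM} obtained a closed form. If $\E X_1<0$, $\varphi(\beta):=\log\E\,e^{-\beta X_1}$, and $h$ is a non-negative Borel function, then
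\begin{equation}\label{eq:main}
\E\,e^{-\alpha A_x}=\exp\left(-\int_0^x\varphi^{-1}(\alpha h(y))\,\d y\right),\qquad\alpha\geqslant0 .
\end{equation}
Their derivation has four parts. They identify the local time of $W$ as the generalized inverse of the passage-time process $y\mapsto T_y$, and change variables to write $A_x$ as an integral against that process. They quote the theorem that this process is a subordinator with exponent $\varphi^{-1}$ \cite[Theorem~3.12, Corollary~3.14]{kyprianou}. They reverse it in the variable $y$. Finally, they quote the formula for the transform of an integral against a subordinator \cite[Lemma~1.1]{jv83}.

The purpose of this note is to replace these four parts by one observation. The process $\exp(-\beta X_t-\varphi(\beta)t)$ is Wald's martingale. Its dependence on the state of the buffer is through a factor $e^{-\beta W_t}$, and this factor does not depend on $\beta$ when $W_t=0$. Those are the only times at which the low-priority content changes. We may therefore let $\beta$ be a function of that content and still obtain a martingale. It takes values in $(0,1]$, starts at the right-hand side of \eq{main}, and ends at $e^{-\alpha A_x}$. The proof involves a single stopping time, and uses neither the strong Markov property nor the law of $T_x$. The price is one use of It\^o's formula, and Remark~\ref{R3} shows that even this can be avoided.

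The devices we use are classical. The cancellation \eq{dU} below is that of Az\'ema and Yor \cite{AY}; a version for processes with jumps is in \cite[Section~2.2]{NY}. Martingales built from a process and its running extremum were applied to queues by Kennedy \cite{kennedy}, to Brownian functionals by Jeulin and Yor \cite{JY}, and to reflected L\'evy processes by Kella and Whitt \cite{kw92} and by Nguyen-Ngoc and Yor \cite{NNY}. Wald's martingale with a varying parameter appears, for instance, in \cite[Lemma~1]{KB}. None of these results is assumed here. Our contribution is the observation that the two devices together give \eq{main} directly.

Section~\ref{S2} fixes the notation and records two properties of the sample paths. Section~\ref{S3} contains the martingale, the proof of \eq{main}, and some remarks. We do not revisit the Gaussian limit theorem or the inventory application of \cite{KM}.

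\section{Setup and preliminaries}\label{S2}

\subsection{The driving process}

Let $X\equiv\{X_t\}_{t\geqslant0}$ be a c\`adl\`ag L\'evy process with $X_0=0$ and no negative jumps, and let $\{{\cal F}_t\}_{t\geqslant0}$ be its usual augmented filtration. Its L\'evy-It\^o decomposition \cite[Section~2.4]{applebaum} is
\begin{equation}\label{eq:LI}
\d X_t=c\,\d t+\sigma\,\d B_t+\int_{(0,1]}z\,\tilde N(\d t,\d z)+\int_{(1,\infty)}z\,N(\d t,\d z).
\end{equation}
Here $B$ is a standard Brownian motion, $N$ is the jump measure, $\nu$ is the L\'evy measure, and $\tilde N(\d t,\d z)=N(\d t,\d z)-\d t\,\nu(\d z)$. For $\beta\geqslant0$,
\begin{equation}\label{eq:phi}
\varphi(\beta)=\log\E\,e^{-\beta X_1}=-c\beta+\tfrac12\sigma^2\beta^2+\int_{(0,\infty)}\big(e^{-\beta z}-1+\beta z\,1_{\{z\leqslant1\}}\big)\,\nu(\d z).
\end{equation}
As in \cite{KM}, the standing assumption is $\varphi'(0)=-\E X_1>0$. Since $\varphi$ is continuous and convex with $\varphi(0)=0$, it is then an increasing bijection of $[0,\infty)$. Also, $X_t\to-\infty$ almost surely, by the law of large numbers.

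We use It\^o's formula \cite[Section~II.7]{protter} for the exponential function. For a semimartingale $Y$ it reads
\begin{equation}\label{eq:ito}
\d e^{-Y_t}=e^{-Y_{t-}}\Big(-\d Y_t+\tfrac12\,\d[Y]^{\rm c}_t+\big(e^{-\Delta Y_t}-1+\Delta Y_t\big)\Big).
\end{equation}

\subsection{The two storage processes}

Fix $x>0$ and put
\[
L_t:=-\inf_{0\leqslant s\leqslant t}X_s,\qquad W_t:=X_t+L_t,\qquad T_x:=\inf\{t\geqslant0\,|\,X_t<-x\}.
\]
The process $W^x$ starts at $x$ and receives its next batch at time $T_x$, so $W^x_t=x+X_t$ for $t<T_x$. Thus, before $T_x$, the gap $W^x_t-W_t$ equals
\[
V_t:=x-L_t .
\]
We need two familiar consequences of the absence of negative jumps.

\begin{enumerate}
\item[(a)] {\em $V$ is continuous and nonincreasing, and $W_t\,\d V_t=0$.} Indeed, $L$ could only jump at a negative jump of $X$. If $W_t>0$, then by right continuity $L$ is constant on some interval $[t,t+\varepsilon)$. The countably many maximal intervals of constancy of $L$ carry no $\d L$-mass.
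\item[(b)] {\em Almost surely $T_x<\infty$ and $V_{T_x}=W_{T_x}=0$.} Indeed, $X$ tends to $-\infty$ and cannot jump over the level $-x$ on its way down, so $X_{T_x}=-x=-L_{T_x}$.
\end{enumerate}

\section{Distribution of the area}\label{S3}

For a function $\theta:[0,x]\to[0,\infty)$ and $0\leqslant t\leqslant T_x$, define
\begin{equation}\label{eq:M}
U_t:=\theta(V_t)\,W_t+\int_0^{V_t}\theta(y)\,\d y,\qquad
M_t:=\exp\left(-U_t-\int_0^t\varphi(\theta(V_s))\,\d s\right).
\end{equation}

\begin{Lemma}\label{L1}
If $\theta:[0,x]\to[0,\infty)$ is continuously differentiable, then $\{M_{t\wedge T_x}\}_{t\geqslant0}$ is a martingale with values in $(0,1]$.
\end{Lemma}

\noindent{\it Proof.}
Stop all processes at $T_x$. Since $W$, $\theta$ and $\varphi$ are non-negative, $0<M_t\leqslant1$. The process $H_t:=\theta(V_t)$ is bounded, adapted, continuous and of finite variation, so the product rule applies without a covariation term. Using (a) and $W_t+V_t=x+X_t$, we get
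\begin{equation}\label{eq:dU}
\d U_t=H_t\,\d W_t+\theta'(V_t)\,W_t\,\d V_t+H_t\,\d V_t=H_t\,\d X_t .
\end{equation}
Hence $M=e^{-Y}$ with $\d Y_t=H_t\,\d X_t+\varphi(H_t)\,\d t$. Substitute this and \eq{LI} into \eq{ito}, and write $N=\tilde N+\d t\,\nu$. The coefficient of $M_{t-}\,\d t$ is
\[
-cH_t+\tfrac12\sigma^2H_t^2+\int_{(0,\infty)}\big(e^{-H_tz}-1+H_tz\,1_{\{z\leqslant1\}}\big)\,\nu(\d z)-\varphi(H_t),
\]
which is zero by \eq{phi}. What remains is
\[
\d M_t=M_{t-}\Big(-\sigma H_t\,\d B_t+\int_{(0,\infty)}(e^{-H_tz}-1)\,\tilde N(\d t,\d z)\Big).
\]
As $|e^{-H_tz}-1|\leqslant\min\{1,z\max\theta\}$, which is in $L^2(\nu)$, both integrals are martingales.\hfill$\Box$

\medskip

Evaluating this martingale at $0$ and at $T_x$ gives the formula of Kella and Mandjes. We use the conventions $e^{-\infty}=0$ and $0\cdot\infty=0$.

\begin{Theorem}\label{TH1}
Let $X$ be a spectrally positive L\'evy process with $\varphi'(0)>0$. For every $x>0$, every non-negative Borel function $h$ and every $\alpha\geqslant0$,
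\[
\E\,e^{-\alpha A_x}=\exp\left(-\int_0^x\varphi^{-1}(\alpha h(y))\,\d y\right).
\]
\end{Theorem}

\noindent{\it Proof.}
Putting $\theta(y):=\varphi^{-1}(\alpha h(y))$, we have to show that
\begin{equation}\label{eq:star}
\E\exp\left(-\int_0^{T_x}\varphi(\theta(V_t))\,\d t\right)=\exp\left(-\int_0^x\theta(y)\,\d y\right)
\end{equation}
for every Borel function $\theta:[0,x]\to[0,\infty)$. If $\theta$ is continuously differentiable, then \eq{star} is the identity $\E\,M_{T_x}=M_0$ supplied by Lemma~\ref{L1}, because $U_0=\int_0^x\theta(y)\,\d y$ and, by (b), $U_{T_x}=0$.

The rest is approximation. Suppose that $\theta$ is Borel and $\theta\leqslant K$, and consider the finite measure
\[
\mu(C):=\int_C\d y+\E\int_0^{T_x}e^{-t}\,1_C(V_t)\,\d t
\]
on $[0,x]$. There are polynomials $\theta_n:[0,x]\to[0,K]$ with $\theta_n\to\theta$ $\mu$-almost everywhere. (Approximate $\theta$ in $L^1(\mu)$ by continuous functions with values in $[0,K]$, replace these by Bernstein polynomials, and pass to a subsequence.) Then $\theta_n\to\theta$ Lebesgue-almost everywhere and, with probability one, $\theta_n(V_t)\to\theta(V_t)$ for almost every $t\leqslant T_x$. Since $T_x<\infty$, bounded convergence carries \eq{star} from $\theta_n$ to $\theta$. For unbounded $\theta$, apply \eq{star} to $\theta\wedge K$ and let $K\to\infty$; both exponents converge monotonically.\hfill$\Box$

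\begin{Remark}\rm
A constant $\theta$ gives $\E\,e^{-qT_x}=e^{-x\varphi^{-1}(q)}$, so the first-passage formula is a consequence of the proof rather than an input to it. The two terms of $U_t$ also have a simple meaning. When $\theta=\varphi^{-1}(\alpha h)$ is continuously differentiable, Lemma~\ref{L1} says that, on $\{t<T_x\}$,
\[
\E\left[\exp\left(-\alpha\int_t^{T_x}h(V_s)\,\d s\right)\,\Big|\,{\cal F}_t\right]=e^{-U_t}.
\]
The term $\theta(V_t)W_t$ accounts for the cost incurred while the primary work now present is cleared, and the integral in $U_t$ accounts for the cost incurred afterwards.\hfill$\Diamond$
\end{Remark}

\begin{Remark}\rm
An initial primary workload $w\geqslant0$ requires no new argument. Take $L_t=(-w-\inf_{s\leqslant t}X_s)^+$, $W=w+X+L$ and $V=x-L$, and stop at $T_{w+x}$. Lemma~\ref{L1} holds with the same proof, and $U_0$ gains the term $w\,\theta(x)$. Adding a unit atom at $x$ to $\mu$ in the approximation, we obtain, under the assumptions of Theorem~\ref{TH1},
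\[
\E\exp\left(-\alpha\int_0^{T_{w+x}}h(V_t)\,\d t\right)=\exp\left(-w\,\varphi^{-1}(\alpha h(x))-\int_0^x\varphi^{-1}(\alpha h(y))\,\d y\right).
\]
This is the transform derived in \cite[Remark~7]{KM}, where the sign in front of the integral is misprinted.\hfill$\Diamond$
\end{Remark}

\begin{Remark}\label{R3}\rm
Stochastic calculus can be avoided by using the same process $M$ with step functions in place of polynomials. Let $0=a_0<\dots<a_n=x$, and let $\theta(x-a)=\beta_k$ for $a\in(a_{k-1},a_k]$, with $\theta(x)=\beta_1$. Put $\tau_0:=0$ and $\tau_k:=T_{a_k}$ for $k\geqslant1$. Then $\theta(V_t)=\beta_k$ on $(\tau_{k-1},\tau_k]$, and $W$ vanishes at each $\tau_k$. Hence
\[
\frac{M_{\tau_k}}{M_{\tau_{k-1}}}=\frac{Z_{\tau_k}}{Z_{\tau_{k-1}}},\qquad\text{where } Z_t:=e^{-\beta_kX_t-\varphi(\beta_k)t}.
\]
Wald's martingale $Z$ is bounded up to time $\tau_k$, so optional stopping gives $\E\,M_{\tau_k}=\E\,M_{\tau_{k-1}}$ for every $k$. This proves \eq{star} for such $\theta$. These functions approximate continuous ones uniformly, so the rest of the proof of Theorem~\ref{TH1} is unchanged. This variant is closer to the textbook proofs of the two results quoted in \cite{KM}, but it too needs no change of variables, reversal or strong Markov property.\hfill$\Diamond$
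\end{Remark}

\end{document}
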